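# Continuous and smooth elementary functions for extended real valued increasing and radiant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohebi and Mirzadeh proved that extended real valued increasing and radiant (IR) functions are abstract convex on the union of the ordering cone and its negative. We first extend this representation to the whole space. We then show that, on any ordered topological vector space, the lower semi-continuous IR functions which are finite at the origin are suprema of real valued continuous IR functions. In a Banach space, all of them are suprema of $C^k$ IR functions exactly when there is an increasing $C^k$ bump. Finally, we ask when this holds for every closed convex pointed cone. For $k=1$ it holds in all reflexive spaces. For $k=2$, in a separable reflexive space with an equivalent $C^2$ norm, it holds if and only if the space does not contain $\ell_2$. For $k=3$ it fails in every space containing some $\ell_q$, $1\le q<\infty$. This determines the best order for every closed subspace of $L_q[0,1]$, $1<q<\infty$.

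2020 *Mathematics Subject Classification.* Primary 26B25; Secondary 26A48, 46B20, 46B40, 52A30

*Keywords.* Monotonic analysis, increasing and radiant function, abstract convexity, smooth bump function

## 1. Introduction

A proper lower semi-continuous convex function on a locally convex space is the upper envelope of its continuous affine minorants. Abstract convexity seeks representations of this kind for other classes, with suitable elementary functions in place of the affine ones (see [18]). Such representations are known for several classes of increasing functions, among them the positively homogeneous and the co-radiant ones [6, 7].

Increasing and radiant (IR) functions were treated by Mohebi [14] in the non-positive case and by Mohebi and Mirzadeh [15] in the non-negative case. The main theorem of the latter paper, [15, Theorem 7.1], concerns IR functions of variable sign on a topological vector space ordered by a cone $S$. It has two limitations. First, it represents a function only on $S\cup(-S)$, a set which is nowhere dense in $L_q[0,1]$ with the usual order and $q<\infty$. Second, its elementary functions are in general discontinuous and take the value $-\infty$.

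For normed spaces without an order, Zaffaroni [20] separated points from closed radiant sets by superlinear functions. García-Castaño and Melguizo-Padial [9] recently did this with prescribed families of Lipschitz functions. In the theory of risk measures, where radiant functions are called star-shaped, they have been represented as minima of convex functionals [3, 13]. These results do not provide smooth minorants which are both increasing and radiant.

We address both limitations. The first is removed by an elementary argument (Theorem 3.1), and most of the paper is devoted to the second. For lower semi-continuous IR functions finite at the origin, we construct real valued continuous elementary IR functions in every topological vector space (Theorem 4.1). In Banach spaces we characterize when they can be chosen of class $C^k$ (Theorem 4.2). The answer is not determined by the smoothness of the norm. Both $\ell_2$ and $\ell_4$ have $C^\infty$ norms, but the best order available for all cones is $1$ in $\ell_2$ and $2$ in $\ell_4$. Among separable reflexive spaces with a $C^2$ norm, a copy of $\ell_2$ is the only obstruction to order $2$ (Theorem 6.1).

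Several techniques are borrowed from the smoothness theory of Banach spaces. Proposition 5.1 adapts the exhaustion argument of Kurzweil [12] and of Bonic and Frampton [2]. Spreading one step over many coordinates, as in Theorem 5.2, goes back to Wells [19] and to Nemirovskii and Semenov [16], who worked with uniform control of the derivatives. In Section 6, localization at a strong minimum and convolution along countably many directions follow Fabian, Whitfield and Zizler [8].

Section 2 fixes the notation and states the known results that we use. Section 3 treats arbitrary IR functions. The continuous and smooth elementary functions are constructed in Section 4, and obstructions to smoothness are found in Section 5. Section 6 deals with the order $2$. Section 7 combines these results.

## 2. Preliminaries

Throughout, $X$ is a real topological vector space and a *cone* is a closed convex cone $S$ with $S\cap(-S)=\{0\}$. The cone $\{0\}$ is allowed. We write $x\le y$ if $y-x\in S$.

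**Definition 2.1.** Let $D\subseteq X$ be invariant under multiplication by positive numbers. A function $f:D\to[-\infty,+\infty]$ is *IR* if $x\le y$ implies $f(x)\le f(y)$, and $f(\lambda x)\ge\lambda f(x)$ for all $x\in D$ and $\lambda\ge1$.

A supremum of IR functions is IR. For $f:X\to[-\infty,+\infty]$ put
$$\Omega_f:=\{(x,r)\in X\times\mathbb R: r<f(x)\}.$$
Then $f$ is IR if and only if
$$(x,r)\in\Omega_f,\ s\in S,\ \lambda\ge1\ \Longrightarrow\ (\lambda x+s,\lambda r)\in\Omega_f. \tag{1}$$
Given a set $\Delta$ of functions, $f$ is called *$\Delta$-convex* if it is the pointwise supremum of a subset of $\Delta$. We use the convention $\sup\emptyset=-\infty$.

Let $\theta(t):=e^{-1/t}$ for $t>0$ and $\theta(t):=0$ for $t\le0$. This function is $C^\infty$ and increasing, and $\theta'>0$ wherever $\theta>0$.

In a Banach space, $B$ is the open unit ball, $B[x,t]$ is the closed ball with centre $x$ and radius $t$, and $d_S$ is the distance to $S$. The class $C^k$, $k\in\{1,2,\dots,\infty\}$, is understood in the Fréchet sense. A norm is $C^k$ if it is so away from $0$. A *bump* is a non-zero real function with bounded support. We say that $X$ *contains* $Z$ if it has a subspace isomorphic to $Z$.

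The following known results will be needed.

**Theorem 2.1.** ([2, 12]; see [5, Chapter V]) *If $q\in[1,\infty)$ is not an even integer and $k\ge q$, then $\ell_q$ has no $C^k$ bump. For $2\le q<\infty$ the norm of $L_q[0,1]$ is $C^2$.*

**Theorem 2.2.** ([4]) *An infinite-dimensional Banach space with a $C^\infty$ bump contains $c_0$ or contains $\ell_q$ for some even integer $q$.*

**Theorem 2.3.** (Stegall's principle; see [17, Section 5]) *Let $X$ be reflexive and let $\psi:X\to[0,\infty)$ be continuous and convex, with $\psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then for some $l\in X^*$ the function $\psi-l$ has a minimizer to which all minimizing sequences converge in norm.*

**Theorem 2.4.** ([1, Theorem 1.1], with Troyanski's renorming theorem [5, Chapter VII]) *For every continuous convex function $f$ on a reflexive Banach space there is a convex $C^1$ function $g$ with $f-1\le g\le f$.*

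**Theorem 2.5.** ([11]) *Every infinite-dimensional closed subspace of $L_q[0,1]$, $1\le q<\infty$, contains $\ell_p$ for some $p\in[1,\infty)$.*

If $q\le2$ in the last theorem, then $p\le2$, because $L_q$ has cotype $2$.

## 3. Abstract convexity of IR functions on the whole space

In this section no continuity is assumed. For $y\in X$ and $c\in\mathbb R$ define
$$\omega_{y,c}(x):=\sup\{\lambda c:\lambda\ge1,\ \lambda y\le x\},\qquad(x\in X). \tag{2}$$
For $c<0$ these are the elementary functions of [14]. For $c>0$ they are those of [15, Section 3], with the value $0$ replaced by $-\infty$.

**Theorem 3.1.** *Let $D\subseteq X$ be invariant under multiplication by positive numbers, for instance $D=X$. A function $f:D\to[-\infty,+\infty]$ is IR if and only if*
$$f(x)=\sup\{\omega_{y,c}(x):y\in D,\ c\in\mathbb R,\ c\le f(y)\},\qquad(x\in D). \tag{3}$$
*The supremum is attained wherever $f$ is finite.*

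*Proof.* Each $\omega_{y,c}$ is increasing. If $\lambda y\le x$ and $\mu\ge1$, then $\mu\lambda y\le\mu x$, whence $\omega_{y,c}(\mu x)\ge\mu\,\omega_{y,c}(x)$. So (3) implies that $f$ is IR.

Conversely, let $f$ be IR and $c\le f(y)$. If $\lambda\ge1$ and $\lambda y\le x$, then $f(x)\ge f(\lambda y)\ge\lambda c$. Hence $\omega_{y,c}\le f$ on $D$. Since $\omega_{x,c}(x)\ge c$ for every real $c\le f(x)$, both (3) and the last assertion follow. □

**Remark 3.1.** The elementary functions of [15, Theorem 7.1] can be written as
$$T_{(y,y',\alpha,\alpha')}=\max\{\omega_{0,0},\ \omega_{\alpha y,\alpha},\ \omega_{-\alpha'y',\alpha'}\},\qquad(y\in S\setminus\{0\},\ y'\in X,\ \alpha'<0<\alpha).$$
That theorem thus corresponds to (3) for $D=S\cup(-S)$ and $f(0)=0$, with the terms grouped in threes. Its elementary functions cannot serve on a larger domain, since they are negative outside $S$. Indeed, if $z\notin S\cup(-S)$, then $f=\max\{\omega_{0,0},\omega_{z,1}\}$ is IR, $f(0)=0$ and $f(z)\ge1$.

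## 4. Continuous and smooth elementary functions

We now construct real valued continuous elementary functions. Their suprema are necessarily lower semi-continuous. As in [15], the represented function is assumed to be finite at $0$.

**Definition 4.1.** A *bump system* is a set $\mathcal B$ of continuous increasing functions $b:X\to[0,\infty)$ with $b(0)>0$, such that for every neighbourhood $U$ of $0$ some $b\in\mathcal B$ vanishes outside $U+S$.

**Proposition 4.1.** *A bump system exists for every $X$ and $S$.*

*Proof.* Every linear topology is generated by $F$-seminorms [10, Chapter 2]. So, given $U$, there is a continuous, even, subadditive function $p\ge0$ with $p(0)=0$ and $\{p<1\}\subseteq U$. The function $\rho(x):=\inf_{s\in S}p(x-s)$ is decreasing and satisfies $|\rho(x)-\rho(x')|\le p(x-x')$. Take $b:=\max\{1-\rho,0\}$. □

**Definition 4.2.** A continuous function $\beta:X\times\mathbb R\to[0,\infty)$ is a *kernel* if:

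(K1) $\beta$ is increasing in $x$, and $\partial_r\beta$ exists, is continuous and non-positive, and is negative wherever $\beta>0$;

(K2) $\beta$ vanishes near $(0,0)$, and on $X\times[r_1,\infty)$ for some $r_1>0$;

(K3) $\beta(0,r_0)>0$ for some $r_0$.

Sums and positive multiples of kernels are kernels. For a kernel $\beta$ put
$$\Phi_\beta(x,r):=\int_0^1\beta(tx,tr)\,\frac{dt}{t}. \tag{4}$$

**Proposition 4.2.** *Let $\beta$ be a kernel. For each $x\in X$ the equation $\Phi_\beta(x,r)=1$ has a unique real solution $r=h_\beta(x)$. Moreover:*

*(i) $h_\beta$ is a continuous IR function, and $\Omega_{h_\beta}=\{\Phi_\beta>1\}$.*

*(ii) If $X$ is a Banach space and $\beta$ is $C^k$, then $h_\beta$ is $C^k$.*

*(iii) If $f$ is IR on $X$ and $\beta$ vanishes outside $\Omega_f$, then $h_\beta\le f$.*

*Proof.* Write $\Phi=\Phi_\beta$. By (K2) and the continuity of scalar multiplication, each point of $X\times\mathbb R$ has a neighbourhood on which the integrand in (4) vanishes for all $t$ below some $t_0>0$. Locally, therefore, we integrate over a compact interval $[t_0,1]$. It follows that $\Phi$ is finite and continuous, and that it is $C^k$ under the assumptions of (ii). Also,
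$$\partial_r\Phi(x,r)=\int_0^1(\partial_r\beta)(tx,tr)\,dt.$$
By (K1), $\partial_r\Phi\le0$, with strict inequality wherever $\Phi>0$.

Fix $x$, and choose $t_0\in(0,1)$ with $\beta(tx,0)=0$ for $0<t\le t_0$. If $r\ge r_1/t_0$, then $\beta(tx,tr)=0$ for $t\le t_0$ by (K1), and for $t\ge t_0$ by (K2). So $\Phi(x,r)=0$ for large $r$. On the other hand, monotone convergence and (K3) give
$$\lim_{r\to-\infty}\Phi(x,r)\ge\int_0^1\beta(tx,r_0)\,\frac{dt}{t}=+\infty.$$
Thus $h_\beta(x)$ exists and is unique.

The sets $\{r<h_\beta(x)\}=\{\Phi>1\}$ and $\{r>h_\beta(x)\}=\{\Phi<1\}$ are open, so $h_\beta$ is continuous. For $s\in S$ and $\lambda\ge1$,
$$\Phi(\lambda x+s,\lambda r)\ge\Phi(\lambda x,\lambda r)=\int_0^\lambda\beta(tx,tr)\,\frac{dt}{t}\ge\Phi(x,r).$$
By (1), $h_\beta$ is IR. Assertion (ii) follows from the implicit function theorem.

In (iii), the equality $\Phi(x,h_\beta(x))=1$ yields $t\in(0,1]$ with $(tx,th_\beta(x))\in\Omega_f$. By (1), $(x,h_\beta(x))\in\Omega_f$. □

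For a bump system $\mathcal B$, consider the functions
$$\beta(x,r)=a\big[b(x-y)\,\theta(c-r)+b(x)\,\theta(-m-r)\big],\qquad(b\in\mathcal B,\ y\in X,\ c\in\mathbb R,\ a,m>0). \tag{5}$$
Such a function is a kernel as soon as it vanishes near $(0,0)$. Our set of elementary functions is
$$H(\mathcal B):=\{h_\beta:\beta\text{ is a kernel of the form (5)}\}.$$

**Theorem 4.1.** *Let $\mathcal B$ be a bump system, and let $f:X\to[-\infty,+\infty]$ be finite at $0$. Then $f$ is lower semi-continuous and IR if and only if it is $H(\mathcal B)$-convex. In this case, for every $y\in X$ and every real $c_0<f(y)$ there is $h\in H(\mathcal B)$ with $h\le f$ and $h(y)=c_0$.*

*Proof.* An $H(\mathcal B)$-convex function is lower semi-continuous and IR by Proposition 4.2(i). It remains to construct $h$ when $f$ is lower semi-continuous and IR.

Choose $c\ne0$ with $c_0<c<f(y)$, and $m>0$ with $-m<f(0)$. There is a neighbourhood $V$ of $0$ such that $f>c$ on $y+V$ and $f>-m$ on $V$. Since $f$ is increasing, these inequalities hold on $y+V+S$ and $V+S$, respectively. Choose a neighbourhood $U$ of $0$ with $U-U\subseteq V$, and $b\in\mathcal B$ vanishing outside $U+S$. Then the function $\beta$ in (5) vanishes outside $\Omega_f$.

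We check that $\beta$ vanishes near $(0,0)$. Its second term vanishes for $r>-m$. If $c<0$, its first term vanishes for $r>c$. Let $c>0$, and suppose that $b(x-y)>0$ for some $x\in U$. Then $0\in y+U-U+S\subseteq y+V+S$, so $f(0)>c>0$. This is impossible, since $f(0)$ is finite and $f(0)\ge2f(0)$. Hence the first term vanishes for $x\in U$.

Thus $\beta$ is a kernel, and $h_\beta\le f$ by Proposition 4.2(iii). Since $\beta(y,c_0)>0$, we have $\Phi_\beta(y,c_0)>0$. Choosing $a$ so that $\Phi_\beta(y,c_0)=1$ gives $h_\beta(y)=c_0$. □

For the rest of the paper, $X$ is a Banach space.

**Definition 4.3.** The cone $S$ is *$C^k$-admissible* if every lower semi-continuous IR function $f:X\to[-\infty,+\infty]$ which is finite at $0$ is a supremum of real valued $C^k$ IR functions. An *increasing bump* is an increasing function $b:X\to[0,\infty)$ with $b(0)>0$ which vanishes outside $B+S$.

Admissibility does not depend on the choice of an equivalent norm. For $S=\{0\}$, an increasing bump is a bump in the usual sense. For other cones its support is unbounded.

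**Theorem 4.2.** *For $k\in\{1,2,\dots,\infty\}$, the following conditions are equivalent:*

*(i) $S$ is $C^k$-admissible.*

*(ii) There is a decreasing $C^k$ function $g:X\to\mathbb R$ with $g\ge d_S$.*

*(iii) There is an increasing bump of class $C^k$.*

*If they hold and $X$ is separable, then each $f$ as in Definition 4.3 is the pointwise limit of an increasing sequence of real valued $C^k$ IR functions.*

*Proof.* (i) ⇒ (ii). The function $-d_S$ is continuous, increasing and positively homogeneous. So it has a real valued $C^k$ IR minorant $h$, and we take $g=-h$.

(ii) ⇒ (iii). Put $a:=g(0)+1\ge1$ and $b(x):=\theta(a-g(ax))$. Then $b$ is increasing and $C^k$, and $b(0)>0$. If $b(x)>0$, then $a\,d_S(x)\le g(ax)<a$, so $x\in B+S$.

(iii) ⇒ (i). The functions $x\mapsto b(nx)$, $n\ge1$, form a bump system $\mathcal B$. The members of $H(\mathcal B)$ are $C^k$ by Proposition 4.2(ii), and Theorem 4.1 applies.

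For the last assertion, let $\beta$ run through the $C^k$ kernels vanishing outside $\Omega_f$. By the proof of Theorem 4.1, the open sets $\{\Phi_\beta>1\}$ cover $\Omega_f$. By the Lindelöf property, countably many kernels $\beta_1,\beta_2,\dots$ suffice. The functions $h_{\beta_1+\dots+\beta_n}$ increase with $n$, lie below $f$ and dominate $h_{\beta_1},\dots,h_{\beta_n}$. So they converge to $f$. □

**Corollary 4.1.** *If every cone in $X$ is $C^k$-admissible and $X$ contains the Banach space $Z$, then every cone in $Z$ is $C^k$-admissible.*

*Proof.* Let $T:Z\to X$ be a bounded linear map with $\|Tz\|\ge\|z\|$, and let $K$ be a cone in $Z$. Then $T(K)$ is a cone in $X$. If $g$ satisfies condition (ii) for $T(K)$, then $g\circ T$ satisfies it for $K$. □

**Example 4.1.** In finite dimensions every cone is $C^\infty$-admissible. Indeed, condition (ii) holds with $g=1+d_S*\rho$, where $\rho$ is a $C^\infty$ probability density supported in $B$.

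## 5. Obstructions to smoothness

In this section we exhibit cones which are not admissible. Let $1\le q<\infty$, and let $Z$ be the $\ell_q$-sum of a sequence of Euclidean spaces $E_n=\mathbb R^{d_n}$. Let $Z_+$ be the cone of vectors all of whose coordinates are non-negative. Note that $d_{Z_+}(x)=\|x\|$ for $x\in-Z_+$.

**Proposition 5.1.** *Let $b:Z\to\mathbb R$. Suppose that, for every $\delta>0$, the space $Z$ is covered by open sets $O$ with the following property. Whenever $0<t\le1$ and $B[x,t]\subseteq O$, there are infinitely many $n$ for which some $v\in E_n\cap Z_+$ satisfies*
$$\|v\|=t,\qquad b(x-v)\ge b(x)-\delta t^q. \tag{6}$$
*Then $b$ is not an increasing bump for $Z_+$.*

*Proof.* Suppose that it is, and fix $0<\delta<b(0)/2$. Let $\varrho(x)$ be the supremum of those $t\in(0,1]$ for which $B[x,t]$ lies in one of the sets $O$. The function $\varrho$ is positive and $1$-Lipschitz.

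Starting from $x_0=0$, put $t_j:=\varrho(x_j)/2$ and $x_{j+1}:=x_j-v_j$. Here $v_j\in E_{n_j}\cap Z_+$ satisfies (6) for $x=x_j$ and $t=t_j$, and $n_0<n_1<\cdots$. Then
$$x_j\in-Z_+,\qquad\|x_j\|^q=\sum_{i<j}t_i^q,\qquad b(x_j)\ge b(0)-\delta\|x_j\|^q.$$
If $\sum t_i^q$ were finite, $(x_j)$ would converge to a point at which $\varrho=0$. Hence the series diverges, and $1\le\|x_j\|^q\le2$ for some $j$. For this $j$ we have $b(x_j)>0$ and $d_{Z_+}(x_j)\ge1$, a contradiction. □

**Theorem 5.1.** *Let $1\le q<\infty$ and let $L_q(\mu)$ be infinite-dimensional. The cone $S$ of non-negative functions in $L_q(\mu)$ is $C^k$-admissible if and only if $k<q$.*

*Proof.* We have $d_S(x)=\|x^-\|$, where $x^-=\max\{-x,0\}$.

Let $k<q$ and $\phi(t):=(t^-)^q$. For $0\le j\le k$, the derivative $\phi^{(j)}$ is a multiple of $(t^-)^{q-j}$. Hence $x\mapsto\phi^{(j)}\circ x$ is continuous from $L_q$ to $L_{q/(q-j)}$. By Hölder's inequality, the $j$-linear form
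$$A_j(x)(v_1,\dots,v_j):=\int\phi^{(j)}(x)\,v_1\cdots v_j\,d\mu$$
depends continuously on $x$ in norm. For $j<k$, Fubini's theorem gives
$$A_j(x+v)-A_j(x)=\int_0^1A_{j+1}(x+tv)(v,\cdot)\,dt.$$
Thus $A_0=d_S^q$ is $C^k$, and $g=1+d_S^q$ satisfies Theorem 4.2(ii).

Now let $k\ge q$, and suppose that $S$ is $C^k$-admissible. A sequence of disjointly supported non-negative unit vectors defines a positive isometry $T:\ell_q\to L_q(\mu)$ with $\|(Tx)^-\|=\|x^-\|$. Composition with $T$ shows that Theorem 4.2(ii) holds for the usual cone of $\ell_q$. Let $b$ be an increasing $C^k$ bump on $\ell_q$. Then $b(x)b(-x)$ is positive at $0$ and vanishes for $\|x\|\ge2$. By Theorem 2.1, $q$ is an even integer.

Let $(e_n)$ be the unit vector basis of $\ell_q$. We use the classical fact that $A(e_n,\dots,e_n)\to0$ for every bounded $j$-linear form $A$ with $1\le j<q$ (cf. [2]). To see this, let $I$ be finite, let $\sigma_n$ be the sign of $A(e_n,\dots,e_n)$, and let $\varepsilon_n^{(i)}$ be independent random signs. Then
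$$\sum_{n\in I}|A(e_n,\dots,e_n)|=\mathbb E\,A\Big(\sum_{I}\sigma_n\varepsilon_n^{(2)}\cdots\varepsilon_n^{(j)}e_n,\ \sum_{I}\varepsilon_n^{(2)}e_n,\dots,\sum_{I}\varepsilon_n^{(j)}e_n\Big)\le\|A\|\,|I|^{j/q},$$
and the fact follows because $j/q<1$.

Given $\delta>0$, cover $\ell_q$ by open sets $O$ on which the oscillation of $b^{(q)}$ is at most $\delta/4$. If $B[x,t]\subseteq O$, Taylor's formula gives
$$b(x+te_n)-b(x-te_n)\le2\sum_{j\le q,\ j\text{ odd}}\frac{t^j}{j!}\,b^{(j)}(x)(e_n,\dots,e_n)+\frac\delta2\,t^q.$$
As $q$ is even, only indices $j<q$ occur, so the sum tends to $0$ as $n\to\infty$. Since $b(x+te_n)\ge b(x)$, the vector $v=te_n$ satisfies (6) for large $n$. This contradicts Proposition 5.1. □

For large $q$, another cone behaves much worse than the usual one.

**Theorem 5.2.** *If $X$ contains $\ell_q$ for some $q\in[1,\infty)$, then some cone in $X$ is not $C^3$-admissible.*

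*Proof.* Take $E_n=\mathbb R^n$. By Khintchine's inequality, $E_n$ embeds in $\ell_q^{2^n}$ with distortion bounded independently of $n$. Hence $X$ contains $Z$. By Corollary 4.1 and Theorem 4.2, it suffices to verify the hypothesis of Proposition 5.1 for every increasing $C^3$ function $b$ on $Z$.

Each point has an open neighbourhood $O$ on which $\|b'\|$ and $\|b'''\|$ are bounded, say by $M$. Let $B[x,t]\subseteq O$ with $0<t\le1$. For an integer $m\ge1$ put $n:=m^2+m$ and $s:=t/\sqrt m$. Starting from $z_0:=x$, we make $m$ steps along distinct coordinate vectors of $E_n$.

Suppose that $z_j$ has been reached, where $j<m$. More than $m^2$ coordinate vectors of $E_n$ are still unused, and the restriction of $b'(z_j)$ to $E_n$ has Euclidean norm at most $M$. So an unused coordinate vector $e$ satisfies $|b'(z_j)e|\le M/m$. Put $z_{j+1}:=z_j-se$.

By orthogonality, the segment $[z_j-se,z_j+se]$ lies in $B[x,t]$. The second order terms in Taylor's formula cancel, so
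$$b(z_j)-b(z_{j+1})\le b(z_j+se)-b(z_j-se)\le\frac{2Ms}{m}+\frac{Ms^3}{3}.$$
The vector $v:=x-z_m$ belongs to $E_n\cap Z_+$ and has norm $t$. Summing over $j$, we get
$$b(x)-b(x-v)\le\frac{2Mt+Mt^3/3}{\sqrt m}.$$
For any $\delta>0$, this is at most $\delta t^q$ for all large $m$. □

## 6. Twice differentiable elementary functions

By Theorem 5.1, the usual cone of $\ell_2$ is not $C^2$-admissible. We now show that $\ell_2$ is the only obstruction in separable reflexive spaces with a $C^2$ norm. Two propositions, based on familiar arguments (cf. [8] and [5, Chapter V]), prepare the proof.

**Proposition 6.1.** *Let $X$ be separable and reflexive, with an equivalent $C^2$ norm. Then there are an equivalent norm $\|\cdot\|$ and a convex $C^2$ function $\Psi$ on $X$ such that:*

*(i) $\|\cdot\|^2$ has a Lipschitz derivative on $X$.*

*(ii) $\Psi\ge\|\cdot\|^3$, and $\Psi$ and $\Psi''$ are bounded on bounded sets.*

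*(iii) If $z_n\to z$ weakly and $\Psi(z_n)\to\Psi(z)$, then $\|z_n-z\|\to0$.*

*Proof.* Let $|\cdot|$ be an equivalent $C^2$ norm. The function $\psi(x):=\max\{|x|-1,0\}^3$ is convex and $C^2$. Let $\bar x$ be the minimizer given by Theorem 2.3, and put
$$\psi_0(v):=\psi(\bar x+v)+\psi(\bar x-v)-2\psi(\bar x).$$
This function is even, convex and $C^2$, and $\psi_0(0)=0$. Moreover, $\psi_0(v_n)\to0$ implies $v_n\to0$. So, for small $a>0$, the set $W:=\{\psi_0\le a\}$ lies in a ball on which $\psi_0'$ and $\psi_0''$ are bounded.

The Minkowski functional $p$ of $W$ is an equivalent norm. If $p(u)=1$, then $\psi_0'(u)u\ge\psi_0(u)=a$ by convexity. The implicit function theorem, applied to $\psi_0(x/p(x))=a$, shows that $p$ is $C^2$ away from $0$, with
$$p'(x)=\frac{\psi_0'(u)}{\psi_0'(u)u},\qquad u=\frac{x}{p(x)}.$$
Differentiating once more, we see that $p''$ is bounded on $\{p=1\}$. Take $\|\cdot\|:=p$. By homogeneity, (i) holds, and $\|\cdot\|^3$ is $C^2$ on $X$ with second derivative $O(\|x\|)$.

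Let $(x_j)$ be dense in $X$, and put
$$\Psi(x):=\|x\|^3+\sum_{j\ge1}\frac{\|x-x_j\|^3}{2^j(1+\|x_j\|)^3}.$$
The series and its first two derived series converge uniformly on bounded sets. So $\Psi$ is convex and $C^2$, and (ii) holds.

Let $z_n$ and $z$ be as in (iii). The $j$-th summand and the sum of all the other summands are both weakly lower semi-continuous. Therefore $\|z_n-x_j\|\to\|z-x_j\|$ for each $j$. Hence $\limsup\|z_n-z\|\le2\inf_j\|z-x_j\|=0$. □

**Proposition 6.2.** *Suppose that $\|\cdot\|^2$ has a Lipschitz derivative and that $X$ does not contain $\ell_2$. Let $Q$ be a bounded, symmetric, positive semidefinite bilinear form on $X$. Then $Q(u_n,u_n)\to0$ for every weakly null sequence of unit vectors $u_n$.*

*Proof.* Otherwise we may assume that $Q(u_n,u_n)\ge\eta>0$ for all $n$. The derivative $J$ of $\|\cdot\|^2$ is positively homogeneous and maps compact sets to compact sets. So, passing to a subsequence, we may also assume that
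$$|Q(u_i,u_n)|\le4^{-n}\eta\quad(i<n),\qquad|J(x)u_n|\le2^{-n}\|x\|\quad(x\in\operatorname{span}\{u_1,\dots,u_{n-1}\}).$$
Let $y_n=\sum_{i\le n}a_iu_i$ with real $a_i$. Since $\sum_{n\ge2}(n-1)4^{-n}=1/9$, we have
$$\|Q\|\,\|y_n\|^2\ge Q(y_n,y_n)\ge\tfrac89\,\eta\sum_{i\le n}a_i^2.$$
If $C$ is a Lipschitz constant of $J$, then
$$\|y_n\|^2\le\|y_{n-1}\|^2+2^{-n}|a_n|\,\|y_{n-1}\|+Ca_n^2\le(1+4^{-n})\|y_{n-1}\|^2+(C+1)a_n^2.$$
As $\prod(1+4^{-n})<\infty$, it follows that $\|y_n\|^2\le C'\sum_{i\le n}a_i^2$ for a constant $C'$. Thus $(u_n)$ is equivalent to the unit vector basis of $\ell_2$, a contradiction. □

**Theorem 6.1.** *Let $X$ be a separable reflexive Banach space with an equivalent $C^2$ norm. Then every cone in $X$ is $C^2$-admissible if and only if $X$ does not contain $\ell_2$.*

*Proof.* Necessity follows from Theorem 5.1 and Corollary 4.1.

Suppose that $X$ does not contain $\ell_2$, and let $S$ be a cone. By Example 4.1 we may assume that $\dim X=\infty$. Take $\|\cdot\|$ and $\Psi$ from Proposition 6.1. We shall construct a decreasing $C^2$ function $G\ge d_S^3$. Then $g=1+G$ satisfies Theorem 4.2(ii).

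By the classical theorem of Markushevich, there is a biorthogonal system $(e_i,e_i^*)$ such that $\|e_i\|=1$, the space $F:=\operatorname{span}\{e_i\}$ is dense in $X$, and the $e_i^*$ separate points. By reflexivity, the span of the $e_i^*$ is norm dense in $X^*$. Put
$$F_n:=\operatorname{span}\{e_1,\dots,e_n\},\qquad Y_N:=\bigcap_{i\le N}\ker e_i^*.$$
Every bounded sequence with $u_N\in Y_N$ is weakly null. We write $\Delta_v\phi(x):=\phi(x+v)+\phi(x-v)-2\phi(x)$.

*Step 1: a decreasing convex function.* Define
$$\varphi(x):=\min\{\Psi(z):z\le x\}.$$
The minimum is attained, because $X$ is reflexive and $\Psi$ is coercive. The function $\varphi$ is convex and decreasing, and $d_S^3\le\varphi\le\Psi$. In particular, it is Lipschitz on bounded sets. If $z$ is a minimizer for $x$, then $\|z\|^3\le\Psi(x)$ and $z\pm v\le x\pm v$. Therefore
$$0\le\Delta_v\varphi(x)\le\Delta_v\Psi(z)\le M\|v\|^2,\qquad(\|v\|\le1), \tag{7}$$
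where one constant $M$ serves for all $x$ in a given bounded set.

*Step 2: small second differences.* We claim that for every compact $K\subseteq X$ and every $\eta>0$ there is $N$ such that
$$\Delta_v\varphi(x)\le\eta\|v\|^2\quad\text{whenever }\operatorname{dist}(x,K)<\tfrac1N,\ v\in Y_N,\ \|v\|<\tfrac1N. \tag{8}$$
Otherwise, for each $N$ choose $x_N$ and $v_N\neq0$ violating (8), and a minimizer $z_N$ for $x_N$. Along a subsequence, $x_N\to x$ in norm and $z_N\to z$ weakly. As $S$ is weakly closed, $z\le x$. Hence
$$\varphi(x)\le\Psi(z)\le\lim\Psi(z_N)=\lim\varphi(x_N)=\varphi(x).$$
By Proposition 6.1(iii), $z_N\to z$ in norm. Put $u_N:=v_N/\|v_N\|$. By (7) and the continuity of $\Psi''$,
$$\eta<\frac{\Delta_{v_N}\Psi(z_N)}{\|v_N\|^2}=\Psi''(z)(u_N,u_N)+o(1).$$
Since $(u_N)$ is weakly null, this contradicts Proposition 6.2.

*Step 3: convolution.* Let $\xi_1,\xi_2,\dots$ be independent random variables, where $\xi_i$ has an even $C^\infty$ density $\rho_i$ supported in $[-2^{-i},2^{-i}]$. The vector $\xi:=\sum\xi_ie_i$ takes its values in a compact set $K_0$. Put
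$$G(x):=\mathbb E\,\varphi(x+\xi).$$
Then $G$ is convex, decreasing and Lipschitz on bounded sets. By symmetry and convexity, $G\ge\varphi\ge d_S^3$.

With $G_n(x):=\mathbb E\,\varphi(x+\sum_{i>n}\xi_ie_i)$, we have
$$G\Big(x+\sum_{i\le n}t_ie_i\Big)=\int_{\mathbb R^n}G_n\Big(x+\sum_{i\le n}\tau_ie_i\Big)\prod_{i\le n}\rho_i(\tau_i-t_i)\,d\tau.$$
This is a $C^\infty$ function of $(t_1,\dots,t_n)$, whose derivatives are continuous in $x\in X$. So, for $u,v\in F$, the directional derivatives
$$L(x)u:=\partial_uG(x),\qquad A(x)(u,v):=\partial_u\partial_vG(x)$$
exist and are continuous in $x$.

The functional $L(x)$ is linear and bounded. The form $A(x)$ is bilinear, symmetric and positive semidefinite, and
$$A(x)(v,v)=\lim_{t\to0}t^{-2}\,\mathbb E\,\Delta_{tv}\varphi(x+\xi).$$
By (7), $A(x)$ is bounded. We extend $L(x)$ and $A(x)$ to $X$ and $X\times X$ by continuity.

*Step 4: $A$ is norm continuous.* Fix $x_0$, and let $M$ be the constant in (7) for the set $x_0+K_0+B$. Given $\eta>0$, take $N$ from (8) for $K=x_0+K_0$. For $\|x-x_0\|<1/N$ we obtain
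$$A(x)(v,v)\le M\|v\|^2\quad(v\in F),\qquad A(x)(w,w)\le\eta\|w\|^2\quad(w\in F\cap Y_N). \tag{9}$$

Let $\pi$ be the quotient map onto the finite-dimensional space $X/Y_N$. The sets $\pi(2B\cap F_n)$, $n\ge N$, are open and convex, and they increase with $n$. Their union is a dense convex subset of the open ball of radius $2$, so it equals that ball. By compactness, one of them contains the closed unit ball. Fix such an $n$. Then every $v\in F$ with $\|v\|\le1$ can be written as
$$v=u+w,\qquad u\in2B\cap F_n,\quad w\in F\cap Y_N,\quad\|w\|\le3.$$
By (9) and the Cauchy–Schwarz inequality, for $\|x-x_0\|<1/N$,
$$|A(x)(v,v)-A(x)(u,u)|=|A(x)(w,v+u)|\le9\sqrt{M\eta}.$$
The restriction of $A(x)$ to $F_n\times F_n$ is continuous in $x$. Consequently,
$$\limsup_{x\to x_0}\ \sup_{\|v\|\le1}\big|A(x)(v,v)-A(x_0)(v,v)\big|\le18\sqrt{M\eta}.$$
Since $M$ does not depend on $\eta$, polarization shows that $\|A(x)-A(x_0)\|\to0$ as $x\to x_0$.

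*Step 5: $G$ is $C^2$.* For $x\in X$ and $u,v\in F$,
$$L(x+v)u-L(x)u=\int_0^1A(x+tv)(v,u)\,dt,\qquad G(x+v)-G(x)=\int_0^1L(x+tv)v\,dt.$$
The first identity extends by continuity to all $v\in X$, and then to all $u\in X$. So $L:X\to X^*$ is $C^1$, with derivative $A$. The second identity now extends to all $v\in X$ and gives $G'=L$. Thus $G$ is $C^2$. □

## 7. Spaces in which every cone is admissible

We can now state how smooth the elementary functions may be taken when the ordering cone is arbitrary.

**Theorem 7.1.** *Let $X$ be a reflexive Banach space.*

*(i) Every cone in $X$ is $C^1$-admissible.*

*(ii) If $X$ is separable and has an equivalent $C^2$ norm, then every cone in $X$ is $C^2$-admissible if and only if $X$ does not contain $\ell_2$.*

*(iii) If $X$ contains some $\ell_q$, $1<q<\infty$, then some cone in $X$ is not $C^3$-admissible.*

*(iv) Every cone in $X$ is $C^\infty$-admissible if and only if $\dim X<\infty$.*

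*Proof.* (i) By Theorem 2.4 there is a convex $C^1$ function $g$ with $d_S-1\le g\le d_S$. For $s\in S$ and $n\ge1$,
$$g\big((1-\tfrac1n)x+s\big)\le(1-\tfrac1n)g(x)+\tfrac1ng(ns)\le(1-\tfrac1n)g(x).$$
Letting $n\to\infty$, we see that $g$ is decreasing. So $1+g$ satisfies Theorem 4.2(ii).

Assertions (ii) and (iii) follow from Theorems 6.1 and 5.2.

(iv) One implication is Example 4.1. For the other, suppose that $\dim X=\infty$ and that every cone is $C^\infty$-admissible. Theorem 4.2 for $S=\{0\}$ gives a $C^\infty$ bump. A reflexive space does not contain $c_0$, so $X$ contains some $\ell_q$ by Theorem 2.2. This contradicts (iii). □

**Corollary 7.1.** *Let $X$ be an infinite-dimensional closed subspace of $L_q[0,1]$, $1<q<\infty$. The largest $k$ for which every cone in $X$ is $C^k$-admissible equals $2$ if $q>2$ and $X$ does not contain $\ell_2$. It equals $1$ in all other cases.*

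*Proof.* By Theorem 2.5, $X$ contains some $\ell_p$. So the largest $k$ is $1$ or $2$, by Theorems 7.1(i) and 5.2. If $q\le2$, then $p\le2$, and $k=2$ is excluded by Theorem 5.1 and Corollary 4.1. If $q>2$, the norm of $X$ is $C^2$, and Theorem 6.1 applies. □

In particular, the best order valid for all cones is $2$ for $\ell_q$ with $2<q<\infty$. It is $1$ for $\ell_q$ with $1<q\le2$, and also for $L_q[0,1]$ with $1<q<\infty$.

**Remark 7.1.** Some smoothness assumption is needed in Theorem 7.1(ii), since $C^2$-admissibility of the cone $\{0\}$ already requires a $C^2$ bump. We do not decide whether every cone can be $C^3$-admissible in an infinite-dimensional reflexive space which contains no $\ell_q$.
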